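# Probabilistic analysis of iterated tour partitioning for uniform and nonuniform customers

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the iterated tour partitioning heuristic, started from an optimal tour, for the unit-demand Euclidean vehicle routeing problem with independent, identically distributed customers in $\mathbb R^d$, $d\ge2$, and arbitrary capacity. Suppose that the customer distribution is not purely singular and has a finite moment of some order greater than $d/(d-1)$. We prove that, for any fixed finite set of depots, the asymptotic approximation ratio is almost surely at most an explicit constant $\kappa_d<1.797$ that depends only on the dimension. As $d\to\infty$, $\kappa_d$ tends to $\sqrt2$, and this limit is best possible for this class of distributions. For purely singular distributions the ratio can be arbitrarily close to 2. For uniform customers in the unit square and one fixed depot we prove the bound 1.45, improving on the bound 1.55 of Nie and Zhou (2024).

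*Keywords:* Vehicle routeing problem; tour partitioning; probabilistic analysis of algorithms

2020 Mathematics Subject Classification: Primary 68W40; Secondary 90B06, 60D05

## 1. Introduction

### 1.1. Unit-demand vehicle routeing problem

In the unit-demand Euclidean vehicle routeing problem (VRP), a depot and $n$ customers are given as points of $\mathbb R^d$. A route leaves the depot, serves at most $Q$ customers, and returns. We seek routes of least total length that together serve every customer.

Haimovich and Rinnooy Kan [7] introduced the iterated tour partitioning (ITP) heuristic, which cuts a traveling salesman (TSP) tour into routes. With an optimal tour as input, its worst-case ratio in metric spaces is 2 (see [1] and [9]). For independent, identically distributed (i.i.d.) uniform customers in the unit square, it is asymptotically optimal when $Q/\sqrt n$ tends to 0 or to $\infty$ [7].

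Bompadre, Dror, and Orlin [4] proved that in this model, whatever the capacity, the ratio is at most $2-\hat c$ with probability tending to 1, where $\hat c\ge0.0046$. Mathieu and Zhou [10] lowered the bound to 1.915. Both papers also treat several depots. For one depot, Nie and Zhou [11] obtained 1.55 for a sweep algorithm and observed that their analysis applies to ITP. Both [4] and [10] remark that their methods extend to other distributions, but neither gives a constant that is independent of the distribution.

We give such a constant, and we also improve the bound for the square. Our contributions, stated for an optimal input tour and fixed depots, are the following.

1. For every distribution on $\mathbb R^d$ that is not purely singular and has a finite moment of some order greater than $d/(d-1)$, the asymptotic ratio is almost surely (a.s.) at most
$$\kappa_d=\min_{0<\xi<1}\Big(\frac1{1-\xi}+\xi^{-1/d}\Big)^{1/2}<1.797,$$
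simultaneously for all capacities (Theorem 1).
2. For uniform customers in the unit square and one depot, it is a.s. at most 1.45 (Theorem 2).
3. The first result extends to any finite set of depots (Theorem 3). This improves the multidepot bound 1.915 even in the uniform case.
4. The best constant valid for all the distributions in item 1 tends to $\sqrt2$ as $d\to\infty$, and is at least 1.4 when $d=2$. No constant below 2 covers all singular distributions (Theorem 4).

The main step is a new lower bound on the optimal cost. Nie and Zhou charge the part of each route near the depot to the radial cost and the rest to a TSP tour. We divide the length according to *direction*. After the radial motion has been charged, what remains is a length in a distorted Euclidean norm. In that norm the optimal tour has the same limit constant as before, up to a determinant. This unknown constant therefore cancels from the ratio, and so does the density of the customers.

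Section 2 contains the deterministic lower bounds, and Section 3 evaluates them for random customers. Section 4 treats several depots. Section 5 gives the examples for item 4, and Section 6 is a summary.

### 1.2. Notation

The customers are $X^{(n)}=\{X_1,\dots,X_n\}$, the depot is $y$, and $D(z)=|z-y|$. The radial cost is $R=(2/Q)\sum_iD(X_i)$. For a finite set $S$, let $T(S)$ be the length of a shortest tour through $S$, and let $c(\mathrm{TSP})=T(X^{(n)}\cup\{y\})$. The cost of a solution $V$ is $c(V)$, and the optimal cost is $c(\mathrm{VRP})$. Routes are oriented polygonal curves.

The heuristic $\mathrm{ITP}_\alpha$, $\alpha\ge1$, receives any tour of length at most $\alpha c(\mathrm{TSP})$. It inserts a return to the depot after every $Q$th customer, tries all $Q$ offsets, and keeps the cheapest result. Its cost is $c(\mathrm{ITP}_\alpha)$.

Asymptotic notation refers to $n\to\infty$ unless stated otherwise. In Sections 3 and 4 the capacity may depend on $n$ and on the customers, and the exceptional null sets do not depend on it.

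## 2. Lower bounds on the optimal cost of the VRP

We first recall the known bounds.

**Lemma 1.** ([7], [1], [4, Lemma 4].) *We have*
$$\max\{R,c(\mathrm{TSP})\}\le c(\mathrm{VRP})\le c(\mathrm{ITP}_\alpha)\le R+\alpha c(\mathrm{TSP}).$$
*Some optimal solution has at most $2n/Q+1$ routes.*

The next lemma is a signed counterpart of the averaging argument in [4, Lemma 3].

**Definition 1.** Let $(z_0,z_1,\dots,z_k,z_{k+1})$ be a route with $k\ge1$ customers and $z_0=z_{k+1}=y$. For $0\le i\le k$, the edge from $z_i$ to $z_{i+1}$ has *vector* $v=z_{i+1}-z_i$ and *label* $t=1-2i/k$.

**Lemma 2.** *Let $\psi\ge0$ vanish at the depot. In every solution,*
$$\sum_{\text{edges }(z,z')}t\,(\psi(z')-\psi(z))\ge\frac2Q\sum_{i=1}^n\psi(X_i).$$

*Proof.* By summation by parts, a route with $k\le Q$ customers contributes $(2/k)\sum_{i=1}^k\psi(z_i)$. ∎

**Definition 2.** Let $u$ be a unit vector, let $P$ be the orthogonal projection onto its span, and let $p,q,r\in[0,1]$. The *splitting* with direction $u$ and parameters $p,q,r$ is the pair of symmetric matrices
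$$A=\sqrt{1-p}\,\big(\sqrt{1-q}\,P+\sqrt{1-r}\,(I-P)\big),\qquad B=\sqrt p\,\big(\sqrt q\,P+\sqrt r\,(I-P)\big).$$

**Lemma 3.** *Every splitting satisfies $Bu=\sqrt{pq}\,u$ and $|Av|+|Bv|\le|v|$ for all $v$.*

*Proof.* The first claim is immediate. Write $A=\sqrt{1-p}\,A_0$ and $B=\sqrt p\,B_0$, where $A_0$ and $B_0$ are the matrices in parentheses. Then $|A_0v|^2+|B_0v|^2=|v|^2$, and the Cauchy–Schwarz inequality gives the second claim. ∎

For a given solution, let $\ell(A,U)=\int|A\,dz|$, where the integral is over the parts of its routes that lie in $U$.

**Lemma 4.** *Let $\psi\ge0$ be 1-Lipschitz and vanish at the depot. Let $U_1,\dots,U_J$ be disjoint closed cubes, and let $(A_j,B_j)$ be splittings with directions $u_j$. Suppose that $\psi$ is $C^1$ near each $U_j$, with $|\nabla\psi-B_ju_j|\le\varepsilon$ on $U_j$. Then every solution $V$ satisfies*
$$(1+\varepsilon)c(V)\ge\frac2Q\sum_i\psi(X_i)+\sum_j\ell(A_j,U_j)+\sum_j\sum_{\text{edges}\subset U_j}\big(|B_jv|-t\,u_j\cdot B_jv\big).\tag{1}$$
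*Every term of the last sum is nonnegative.*

*Proof.* Traverse an edge with label $t$ at unit velocity $w$, and let $\psi'$ be the derivative of $\psi$ along it. We have $1-t\psi'\ge0$ almost everywhere. Inside $U_j$, Lemma 3 gives
$$1+\varepsilon-t\psi'\ge1-t\,u_j\cdot B_jw\ge|A_jw|+\big(|B_jw|-t\,u_j\cdot B_jw\big).$$
The last bracket is nonnegative because $|t|\le1$, so we may discard it on edges not contained in $U_j$. Now integrate over all edges and apply Lemma 2. ∎

The middle term of (1) is bounded by the usual patching argument (see Karp [8] and [11, Lemma 8]). We use Few's bound [6]: any $k$ points in a fixed cube of $\mathbb R^m$ lie on a tour of length $O(k^{1-1/m})$.

**Lemma 5.** *Fix a matrix $A$ and a closed cube $U$ that contains no depot. Uniformly over all customer sets and solutions,*
$$\ell(A,U)\ge T\big(A(X^{(n)}\cap U)\big)-O\big(n^{(d-2)/(d-1)}\big).$$

*Proof.* Each customer in $U$ lies on a maximal arc of its route within $U$. There are at most $n$ such arcs, and their endpoints lie on $\partial U$. Few's bound, applied to each face, gives a tour $H$ of length $O(n^{(d-2)/(d-1)})$ through the endpoints, counted with multiplicity. Take the arcs, the tour $H$, and a second copy of every other edge of $H$. They form a connected graph with even degrees. Apply $A$ to an Euler tour of this graph and shortcut the result. ∎

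## 3. Probabilistic analysis

### 3.1. General distributions

We make the following assumption.

**(A)** The customers are i.i.d. in $\mathbb R^d$, $d\ge2$. The absolutely continuous part of their distribution has a density $f$ with $\int f>0$, and $\mathrm E|X_1|^a<\infty$ for some $a>d/(d-1)$.

The theorem of Beardwood, Halton, and Hammersley ([3]; see also [12]) states that, for every distribution with bounded support,
$$\frac{T(X^{(n)})}{n^{1-1/d}}\to\beta_d\int f^{1-1/d}\quad\text{a.s.},\tag{2}$$
where $\beta_d>0$ depends only on $d$. We need the following standard extension.

**Lemma 6.** *Assume (A). For every Borel set $U$ and invertible matrix $A$,*
$$\frac{T(A(X^{(n)}\cap U))}{n^{1-1/d}}\to\beta_d|\det A|^{1/d}\int_Uf^{1-1/d}<\infty\quad\text{a.s.}$$

*Proof.* If $U$ is bounded, move the customers outside $U$ to one fixed point. Including this point changes the tour length by $O(1)$. Apply (2) to the images under $A$ and change variables.

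For general $U$, let $N_k$ count the customers with $2^k\le|X_i|<2^{k+1}$. By Few's bound and Hölder's inequality, the customers with $|X_i|\ge2^l$ lie on a tour through the origin whose length is at most a constant times
$$\sum_{k\ge l}2^kN_k^{1-1/d}\le\Big(\sum_{i=1}^n|X_i|^a\Big)^{1-1/d}\Big(\sum_{k\ge l}2^{k(d-a(d-1))}\Big)^{1/d}.$$
The first factor is a.s. $O(n^{1-1/d})$, and the second tends to 0 as $l\to\infty$. Apply the bounded case to $U\cap\{|z|<2^l\}$ and let $l\to\infty$. Since $T$ is monotone, this proves both the limit and its finiteness. ∎

**Proposition 1.** *Assume (A), and fix the depot and $\xi\in(0,1)$. Almost surely, uniformly in $Q$,*
$$c(\mathrm{VRP})^2\ge(1-o(1))\big((1-\xi)R^2+\xi^{1/d}c(\mathrm{TSP})^2\big).$$

*Proof.* Fix $\varepsilon\in(0,1)$. Away from the depot, $\nabla D$ is a continuous field of unit vectors. Hence we can choose finitely many disjoint closed cubes $U_j$ avoiding the depot, and unit vectors $u_j$, such that $|\nabla D-u_j|\le\varepsilon$ on $U_j$ and
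$$\sum_j\int_{U_j}f^{1-1/d}\ge(1-\varepsilon)\int f^{1-1/d}.$$
Let $P_j$ project onto the span of $u_j$, and put $M_j=\sqrt\xi\,P_j+I-P_j$. Since $\det M_j=\sqrt\xi$, Lemmas 5 and 6 show that an optimal solution satisfies
$$H:=\sum_j\ell(M_j,U_j)\ge(1-\varepsilon-o(1))\,\xi^{1/(2d)}c(\mathrm{TSP}).$$

Apply Lemma 4 with any $p\in[0,1]$, with $q=1-\xi$ and $r=0$, and with $\psi=\sqrt{pq}\,D$. Then $A_j=\sqrt{1-p}\,M_j$, so
$$(1+\varepsilon)c(\mathrm{VRP})\ge\sqrt p\,\sqrt{1-\xi}\,R+\sqrt{1-p}\,H.$$
The maximum of the right-hand side over $p$ is $((1-\xi)R^2+H^2)^{1/2}$. Let $\varepsilon\to0$ along a sequence. ∎

We can now prove the main result.

**Theorem 1.** *Assume (A), and fix the depot and $\alpha\ge1$. Almost surely,*
$$\limsup_{n\to\infty}\ \sup_Q\frac{c(\mathrm{ITP}_\alpha)}{c(\mathrm{VRP})}\le\kappa_d(\alpha):=\min_{0<\xi<1}\Big(\frac1{1-\xi}+\alpha^2\xi^{-1/d}\Big)^{1/2}.$$
*The constants $\kappa_d=\kappa_d(1)$ satisfy $\kappa_d<1.797$ for all $d\ge2$, and $\kappa_d\to\sqrt2$ as $d\to\infty$.*

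*Proof.* By the Cauchy–Schwarz inequality,
$$\big(R+\alpha c(\mathrm{TSP})\big)^2\le\Big(\frac1{1-\xi}+\alpha^2\xi^{-1/d}\Big)\big((1-\xi)R^2+\xi^{1/d}c(\mathrm{TSP})^2\big).$$
Combine this with Lemma 1 and Proposition 1. The choice $\xi=9/25$ gives $\kappa_d^2\le25/16+5/3<1.797^2$. The choice $\xi=1/d$ gives $\kappa_d^2\le d/(d-1)+d^{1/d}$, and clearly $\kappa_d^2\ge2$. ∎

For fixed $d$, Arora's approximation scheme [2] achieves any fixed $\alpha>1$ in polynomial time.

### 3.2. The uniform distribution on the square

In this subsection the customers are uniform on $[0,1]^2$ and $\beta=\beta_2$. We gain in two further ways. We let the splitting vary with the distance from the depot, and we retain the last sum in (1). To bound that sum we adapt the first-moment, or annealed, estimate for random tours (see [14]).

**Lemma 7.** *Fix a square $U\subset[0,1]^2$, an invertible matrix $B$, a unit vector $u$, a finite set $\Theta\subset(-1,1)$, and $C>0$. The following holds a.s. Partition the customers in $U$ in any way into $o(n)$ directed paths, and give each path a label from $\Theta$. Let edges and customers inherit the label of their path, with $t_i$ the label of $X_i$. Then*
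$$\sum_{\text{edges}}\big(|Bv|-t\,u\cdot Bv\big)\ge\frac{C}{2\sqrt n}\sum_{X_i\in U}\Big(1+\log\frac{2|\det B|(1-t_i^2)^{3/2}}{\pi C^2}\Big)-o(\sqrt n).$$

*Proof.* Put $h_t(v)=|Bv|-t\,u\cdot Bv$ and $\lambda=2\sqrt n/C$. Polar coordinates give
$$I_t:=\int_{\mathbb R^2}e^{-\lambda h_t(v)}\,dv=\frac{2\pi}{\lambda^2|\det B|(1-t^2)^{3/2}}.$$
Condition on the indices of the $N$ customers in $U$. For a fixed system of labeled paths on these indices, let
$$Z=\prod_{\text{edges}}\frac{\operatorname{area}(U)}{I_t}\,e^{-\lambda h_t(v)}.$$
Integrating out the customers from the end of each path shows that $\mathrm EZ\le1$.

There are at most $M_b=\binom Nb|\Theta|^bN!/b!$ systems with $b$ paths. By Markov's inequality, with probability at least $1-n^{-2}$ every system has $Z\le n^3M_b$. By the Borel–Cantelli lemma this holds a.s. for all large $n$.

For $b=o(n)$, Stirling's formula gives $\log M_b\le(N-b)\log N-N+o(n)$. There are $N-b$ edges, so
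$$\lambda\sum_{\text{edges}}h_t(v)\ge N+\sum_{\text{edges}}\log\frac{\operatorname{area}(U)}{NI_t}-o(n).$$
Now use $N/n\to\operatorname{area}(U)$. The logarithms are bounded, so summing over customers instead of edges changes the sum by $o(n)$. ∎

The position of the depot enters only through the next lemma.

**Lemma 8.** *For every depot $y\in\mathbb R^2$, the distance $D=D(X_1)$ satisfies $\operatorname{var}D\le0.236\,(\mathrm ED)^2$.*

*Proof.* Center the square at the origin and let $\zeta=|y|^2$, so that $\mathrm ED^2=1/6+\zeta$. The Poincaré inequality on the unit square gives $\operatorname{var}D\le\pi^{-2}$. This proves the claim for $\zeta\ge0.37$.

For $\lambda>0$, let $\varphi(a)=\int_{-1/2}^{1/2}e^{-\lambda(x-a)^2}dx$, an even function. For $a>0$, differentiation and Chebyshev's integral inequality give
$$\varphi'(a)=-2e^{-\lambda/4-\lambda a^2}\sinh(\lambda a),$$
$$\varphi(a)=e^{-\lambda a^2}\int_{-1/2}^{1/2}e^{-\lambda x^2}\cosh(2\lambda ax)\,dx\le e^{-\lambda a^2}\varphi(0)\frac{\sinh(\lambda a)}{\lambda a}.$$
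Thus $\varphi'(a)/\varphi(a)\le-2ba$, where $b=\lambda e^{-\lambda/4}/\varphi(0)$. The two coordinates of $X_1$ are independent, so
$$\mathrm Ee^{-\lambda D^2}\le\varphi(0)^2e^{-b\zeta}\le\varphi(0)^2\big(1-b\zeta+\tfrac12b^2\zeta^2\big).$$
Substitute this in the identity $D=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-\lambda D^2})\lambda^{-3/2}d\lambda$. The term without $\zeta$ is the mean distance from the center, and the other two reduce to gamma integrals. We obtain
$$\mathrm ED\ge\frac{\sqrt2+\log(1+\sqrt2)}6+\log(1+\sqrt2)\,\zeta-\frac{\sqrt2}4\zeta^2.$$

Write $\zeta=0.2+h$, where $-0.2\le h\le0.17$. The last bound is at least $0.54472+0.74h-0.354h^2>0$. Squaring, dropping the quartic term, and using $h^3\le0.17h^2$, we get
$$(\mathrm ED)^2\ge0.296719+0.8061856\,h+0.0728\,h^2.$$
Therefore $1.236(\mathrm ED)^2-\mathrm ED^2\ge0.00007-0.0036|h|+0.089h^2$. This is positive because its discriminant is negative. ∎

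We also use the bound $\beta<0.9038$ of Carlsson and Yu [5].

**Theorem 2.** *Let the customers be i.i.d. uniform on $[0,1]^2$, and fix a depot $y\in\mathbb R^2$ and $\alpha\ge1$. Almost surely,*
$$\limsup_{n\to\infty}\ \sup_Q\frac{c(\mathrm{ITP}_\alpha)}{c(\mathrm{VRP})}\le\alpha+0.45.$$

*Proof.* By Lemma 1 and $1/0.69<1.45$, it suffices to prove
$$c(\mathrm{VRP})\ge(0.69-o(1))\big(R+c(\mathrm{TSP})\big).\tag{3}$$
If $R\ge3c(\mathrm{TSP})$, this follows from $c(\mathrm{VRP})\ge R$. We may therefore assume that $R<3c(\mathrm{TSP})=O(\sqrt n)$. By Lemma 1 and the law of large numbers, there is then an optimal solution with $O(\sqrt n)$ routes and length $O(\sqrt n)$. We apply Lemma 4 to this solution.

*Choice of parameters.* Let $F$ be the continuous distribution function of $D(X_1)$. Put $s_0=0.905$ and $\vartheta(s)=(1-s/s_0)_+$, and define
$$\theta(z)=\vartheta(F(D(z))),\qquad x(z)=1-\theta(z),\qquad\psi(z)=\int_0^{D(z)}\vartheta(F(\rho))\,d\rho.$$
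At $z\ne y$ take the splitting $(A,B)$ with direction $u=\nabla D(z)$ and parameters
$$p=\frac{\theta(3+\theta)}4,\qquad q=\frac{4\theta}{3+\theta},\qquad r=\begin{cases}0.4,&x<0.3,\\0.15,&0.3\le x<0.9,\\0,&x\ge0.9.\end{cases}$$
Then $\psi$ is 1-Lipschitz and $\nabla\psi=\theta u=Bu$.

The variable $S=F(D(X_1))$ is uniform on $[0,1]$. Hence $W=\{z\in[0,1]^2:x(z)<0.9\}$ has area $s_1=0.9s_0=0.8145$, and on $W$ the value of $x$ is uniformly distributed in $[0,0.9]$.

Fix $\varepsilon>0$. Cover all but area $\varepsilon$ of the unit square by finitely many disjoint closed squares $U_j$ in its interior that avoid the depot and the circles $x=0.3$ and $x=0.9$. Take them so small that $\nabla\psi$, $A$, and $B$ vary by at most $\varepsilon$ on each, and use on $U_j$ the splitting at its center. We now bound the three terms of (1). Below, $\eta$ denotes deterministic errors that tend to 0 with $\varepsilon$.

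*The first term.* Let $w(s)=-\frac{d}{ds}\big((1-s)\vartheta(s)\big)$. Direct integration gives $\mathrm Ew(S)=1$ and $\operatorname{var}w(S)=s_0/3+1/s_0-1<0.4067$. By Fubini's theorem, the Cauchy–Schwarz inequality, and Lemma 8,
$$\mathrm E\psi(X_1)=\int_0^\infty\vartheta(F)(1-F)\,d\rho=\mathrm E[Dw(S)]\ge\big(1-\sqrt{0.236\cdot0.4067}\big)\mathrm ED>0.69\,\mathrm ED.$$
So the first term is at least $0.69R$ for all large $n$.

*The second term.* We have
$$(\det A)^{1/2}=x^{3/4}\frac{(1+\theta/4)^{1/2}}{(1+\theta/3)^{1/4}}(1-r)^{1/4}\ge x^{3/4}\Big(1+\frac\theta{25}\Big)(1-r)^{1/4}.$$
To check the inequality, take fourth powers and use $(1+\theta/25)^4\le1+0.16\theta+0.01\theta^2$ on $[0,1]$. A primitive of $x^{3/4}(1+(1-x)/25)$ is $G(x)=x^{7/4}(104/175-4x/275)$. The integral of $(\det A)^{1/2}$ over the unit square is thus at least
$$1-s_0+s_0\Big[0.6^{1/4}G(0.3)+0.85^{1/4}\big(G(0.9)-G(0.3)\big)+G(1)-G(0.9)\Big].$$
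The bracket exceeds $0.5547$, so this exceeds $0.597$. By Lemmas 5 and 6, the second term is at least $(0.597\beta-\eta-o(1))\sqrt n$.

*The third term.* Round the labels monotonically to a finite set $\Theta\subset(-1,1)$, so that the rounded value $t'$ satisfies $|t'|\le|t|$ and $|t-t'|\le\varepsilon$. This changes the third term by at most $\varepsilon c(\mathrm{VRP})$. Give each customer $X_i$ the rounded label $t_i'$ of its outgoing edge.

For each $U_j\subset W$, keep the edges that join two customers of $U_j$ with equal rounded labels. They partition the customers of $U_j$ into paths. There are $o(n)$ paths, for two reasons. First, the rounded label changes at most $|\Theta|$ times along each of the $O(\sqrt n)$ routes. Second, for any fixed $\delta>0$, an edge leaving $U_j$ either starts within $\delta$ of $\partial U_j$ or has length at least $\delta$, so there are $O(\delta n+\sqrt n/\delta)$ such edges. Lemma 7 therefore applies in each of these squares.

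It remains to average the logarithms in that lemma. On $W$, the function $\det B=(1-x)^{3/2}(1-x/4)^{1/2}r^{1/2}$ is bounded away from 0. The mean of $\log(1-x)$ on $[0,a]$ is $-1-(1-a)\log(1-a)/a$. Hence the mean $L_1$ of $\log\det B$ on $W$ satisfies
$$L_1\ge-\tfrac32(0.74416)-\tfrac12(0.12204)-\tfrac12(1.57018)>-1.9624.$$

On a route with $k$ customers, at most $(1-a)k+1$ of them have $|t_i'|>a$. So at most $n\min\{s_1,1-a\}+o(n)$ customers of $W$ do. Integrate this bound against $2a\,da/(1-a^2)$ from 0 to $\max_{t\in\Theta}|t|$. This gives
$$\sum_{X_i\in W}\log(1-t_i'^2)\ge ns_1L_2-o(n),$$
where
$$L_2=\frac1{s_1}\int_{1-s_1}^1\log(1-t^2)\,dt=\log s_1-2+\frac{2\log2-(2-s_1)\log(2-s_1)}{s_1}>-0.7509.$$
The summands are nonpositive, so the bound also holds for any subset of these customers.

Put $M=\exp(L_1+3L_2/2)>e^{-3.089}$ and $C=(2M/(\pi e))^{1/2}$. Then
$$\frac{Cs_1}2\Big(1+\log\frac{2M}{\pi C^2}\Big)=Cs_1>0.0841.$$
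Summing Lemma 7 over the squares in $W$ shows that the rounded third term is at least $(0.0841-\eta-o(1))\sqrt n$.

*Conclusion.* Together, the three bounds give
$$(1+2\varepsilon)c(\mathrm{VRP})\ge0.69R+(0.597\beta+0.0841-\eta-o(1))\sqrt n.$$
Since $\beta<0.9038$, we have $0.0841>0.093\beta$. Letting $\varepsilon\to0$ along a sequence proves (3). ∎

**Remark 1.** The bound from [5] is computer assisted. With the classical estimate $\beta\le0.93$ of [3], the same proof gives $\alpha+0.46$.

## 4. Multidepot vehicle routeing problem

Now let $y_1,\dots,y_m$ be fixed distinct depots. Each route returns to the depot it left, and every depot has unlimited vehicles. The optimal cost is $c(\mathrm{MDVRP})$.

The heuristic $\mathrm{MDITP}_\alpha$ of [4] assigns every customer to a nearest depot and runs $\mathrm{ITP}_\alpha$ at each depot. We break ties by least index.

**Theorem 3.** *Assume (A), and fix finitely many depots and $\alpha\ge1$. Almost surely,*
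$$\limsup_{n\to\infty}\ \sup_Q\frac{c(\mathrm{MDITP}_\alpha)}{c(\mathrm{MDVRP})}\le\kappa_d(\alpha).$$

*Proof.* Put $D(z)=\min_j|z-y_j|$, and define $R$ using this function. It is 1-Lipschitz and vanishes at every depot. Outside the depots and finitely many hyperplanes, it is $C^1$ with a gradient of unit length. Lemmas 2 and 4 hold for functions vanishing at all the depots, and Lemma 5 is unchanged. The proof of Proposition 1, with cubes that avoid the depots and these hyperplanes, therefore gives
$$c(\mathrm{MDVRP})^2\ge(1-o(1))\big((1-\xi)R^2+\xi^{1/d}T(X^{(n)})^2\big).$$

Let $V_j$ be the region assigned to $y_j$. These regions partition $\mathbb R^d$, so Lemmas 1 and 6 give
$$c(\mathrm{MDITP}_\alpha)\le R+\alpha\sum_jT\big((X^{(n)}\cap V_j)\cup\{y_j\}\big)=R+(\alpha+o(1))T(X^{(n)}).$$
We conclude as in Theorem 1. ∎

## 5. Lower bounds on the approximation ratio

Our examples use the observation of Mathieu and Zhou [10] that a vehicle can serve customers cheaply on its way to a distant region. Here that region is a single point, so each of our distributions has an atom.

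Put the depot at the origin, let $y^*=(1,0,\dots,0)$, and let $\Pi=[0,1]\times[0,\delta]^{d-1}$ with $0<\delta<1/2$. A customer equals $y^*$ with probability $1-\delta$. Otherwise it is drawn from a nonatomic distribution $\nu$ on $\Pi$. Let $N\sim\delta n$ be the number of customers of the second kind. For an integer $K=K(n)=o(n)$, set $Q=\lceil n/K\rceil$.

**Lemma 9.** *Suppose that the $N$ customers can be divided among $2K$ paths of total length $\Lambda$, each of which joins the faces $z_1=0$ and $z_1=1$ of $\Pi$ and serves at most $Q/2$ customers. Then, for every optimal input tour,*
$$\frac{c(\mathrm{ITP}_1)}{c(\mathrm{VRP})}\ge\frac{c(\mathrm{TSP})/(2K)+1-\delta-1/K-o(1)}{\Lambda/(2K)+2\delta\sqrt d}.$$

*Proof.* Pair the paths and join their ends to the depot and to $y^*$. Since $KQ\ge n$, the resulting $K$ routes have room for all the customers at $y^*$. Thus $c(\mathrm{VRP})\le\Lambda+4K\delta\sqrt d$.

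An optimal tour visits the customers at $y^*$ consecutively. Indeed, $y^*$ is an extreme point of $\Pi$, so shortcutting a second visit would strictly shorten the tour. Hence the heuristic makes at least $(n-N)/Q-1=K(1-\delta-o(1))-1$ cuts between customers at $y^*$. Each of these adds 2 to the length of the tour, and no other cut decreases it. ∎

We use two published results. Let $r_m$ be the radius of the ball of volume 1 in $\mathbb R^m$, so that $r_m\sim\sqrt{m/(2\pi e)}$ as $m\to\infty$. First, $\beta_2\ge5/8$ and $\beta_d\ge\Gamma(1+1/d)r_d$ [3].

Second, let $M_k$ be the least total length of a perfect matching between two independent uniform samples of size $k$ in $[0,1]^m$, $m\ge3$. Talagrand [13] proved that, for a universal constant $C_0$,
$$\limsup_{k\to\infty}\frac{M_k}{k^{1-1/m}}\le r_m\Big(1+\frac{C_0\log m}m\Big)\quad\text{a.s.}\tag{4}$$
The Efron–Stein inequality gives $\operatorname{var}M_k=O(k)=o(k^{2-2/m})$, so the same bound holds for $\mathrm EM_k$.

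**Theorem 4.** *Let $\varepsilon>0$. In each case below there are a distribution with bounded support, a depot, and capacities $Q(n)$ for which the stated bound holds for every optimal input tour.*

1. *For $d=2$, with a distribution satisfying (A), $c(\mathrm{ITP}_1)/c(\mathrm{VRP})\ge1.4$ with probability tending to 1.*
2. *For every sufficiently large $d$, with a distribution satisfying (A), the ratio is at least $\sqrt2-\varepsilon$ with probability at least $1-\varepsilon-o(1)$.*
3. *For $d=2$, with a purely singular distribution, the ratio is at least $2-\varepsilon$ with probability tending to 1.*

*Proof.* *Item 1.* Let $\nu$ be uniform on $\Pi$ and take $2K\sim\delta\sqrt n$. By (2), $c(\mathrm{TSP})/(2K)\to\beta_2$. Following [3], divide $\Pi$ into $2K$ equal horizontal strips and traverse each from left to right. By Chernoff's bound, with probability tending to 1 every strip contains $(1+o(1))\sqrt n<Q/2$ of the $N$ customers.

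Given these counts, the horizontal gaps in a strip are distributed as independent exponential variables divided by their sum. The law of large numbers then shows that $\Lambda/(2K)$ converges in probability to $\mathrm E\sqrt{Z^2+\Delta^2}$. Here $Z$ is standard exponential and $\Delta$ is an independent difference of two independent uniform variables on $[0,1]$. By Jensen's inequality,
$$\mathrm E\sqrt{Z^2+\Delta^2}\le1+\mathrm Eg(Z),\qquad g(z)=\sqrt{z^2+1/6}-z.$$
The function $g$ is convex and decreasing. Bounding it by its chords between $0,\frac14,\frac12,1,2$, and by $g(2)$ thereafter, gives $\mathrm Eg(Z)<0.155$. Since $1.625/1.155>1.4$, Lemma 9 proves the claim for small $\delta$.

*Item 2.* Let $m=d-1\ge3$ and $\delta=1/d$, and let $\nu$ be uniform on $\Pi$. Put
$$k=\Big\lceil\Big(\frac{\delta^2r_mn}{2d}\Big)^{m/d}\Big\rceil,\qquad K=dk,\qquad h=\delta r_mk^{-1/m}.$$
Then $Nh\sim2K$, and (2) gives
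$$\frac{c(\mathrm{TSP})}{2K}\to b_d:=\beta_dr_m^{-m/d}(2d)^{-1/d},\qquad\text{where }\liminf_{d\to\infty}b_d\ge1.$$

Sort the $N$ customers by their first coordinate and cut the list into blocks of size $k$. Complete the last block with independent uniform points on the face $z_1=1$. Join block $i$ to block $i+2d$ by a shortest matching of their projections onto the last $m$ coordinates. Given $N$, these projections are independent and uniform. We obtain $2K$ paths with at most $N$ edges in total. Each path has at most $N/(2K)+1$ customers, which is less than $Q/2$ for large $n$.

With probability tending to 1, the first coordinate of the $j$th customer is $j/N+O(\sqrt{\log n/n})=j/N+o(h)$, uniformly in $j$. On this event every edge advances by at most $(1+1/d)h$ in the first coordinate, and extending the paths to the two faces costs $o(K)$. An edge whose projection has length $w$ has length at most $\sqrt2(1+1/d)h+(w-h)_+$.

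The length $w$ is at least the projected distance from the tail of the edge to the nearest point of the other block. Thus $\mathrm P(w\le s)\le(s/h)^m$, and so $\mathrm E(h-w)_+\le h/d$. We have $(w-h)_+=w-h+(h-w)_+$. Summing over the edges and using (4) in expectation, we obtain
$$\mathrm E\Big[\sum(w-h)_+\,\Big|\,N\Big]\le(\epsilon_d+o(1))Nh,\qquad\epsilon_d=\frac{C_0\log m}m+\frac1d.$$
By Markov's inequality, with probability at least $1-\varepsilon-o(1)$,
$$\frac\Lambda{2K}\le\sqrt2\Big(1+\frac1d\Big)+\frac{\epsilon_d}\varepsilon+o(1).$$
As $d\to\infty$, both $\epsilon_d$ and $\delta\sqrt d$ tend to 0. Lemma 9 now proves the claim for large $d$.

*Item 3.* Fix $K$, and let $\nu$ be uniform on $2K$ distinct horizontal unit segments in $\Pi$. For large $n$ these segments serve as the paths in Lemma 9, so $\Lambda=2K$.

Choose an integer $l$ such that $1/l$ is smaller than the distance between any two segments. The customers become dense in the segments, so we can select $2Kl$ of them at mutual distances at least $1/l-o(1)$. Therefore $c(\mathrm{TSP})\ge2K-o(1)$. Lemma 9 proves the claim for large $K$ and small $\delta$. ∎

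## 6. Summary

We bounded the optimal routeing cost from below by splitting the Euclidean norm into two anisotropic parts. Under assumption (A), with finitely many fixed depots and optimal input tours, this shows that the asymptotic ratio of iterated tour partitioning is a.s. below 1.797 for every capacity. The best constant for this class of distributions tends to $\sqrt2$ with the dimension, and no bound below 2 holds for all singular distributions. For uniform customers in the unit square and one depot, we obtained the bound 1.45.

The exact constants in a fixed dimension remain open. In the plane, the best constant under (A) lies between 1.4 and 1.797.
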